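# The Cost of Precision in Infinite Markov Logic with Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Singla and Domingos (2007) proved that a locally finite Markov logic network (MLN) with small enough weights has a unique Gibbs measure. We determine how far this guarantee extends to computing the measure. Fix an untyped MLN that meets their condition, with weights that are logarithms of rationals, and ask for $n$ bits of the probability of a ground atom given finite evidence. Up to a factor polynomial in the input length, the worst-case time is governed by the vocabulary. It is polynomial if all functions and predicates are unary. It is $2^{\Theta(n^{1-1/k})}$ for one unary function and predicates of arity $k\ge2$. It lies between $2^{\Omega(n/\log n)}$ and $2^{O(n)}$ for several unary functions and $k\ge 2$, and it is $2^{\Theta(n)}$ if some function has two or more arguments. The lower bounds assume the Exponential Time Hypothesis, and hold for fixed MLNs with arbitrarily small weights. Unconditionally, exact comparison of a probability with a rational is decidable in the first case and undecidable in the other three.

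## 1 Introduction

A probabilistic logic needs both a semantics and a way to answer queries. Markov logic (Richardson & Domingos, 2006) has both in finite domains. Singla and Domingos (2007) gave it a semantics in infinite domains, using Gibbs measures, and showed that the measure is unique when the interactions at each atom are weak. They left the design of lifted inference algorithms as an open direction.

Their uniqueness regime is the natural place to look for such algorithms. Correlations there decay exponentially, and standard methods approximate a probability to within $\varepsilon$ in time polynomial in $1/\varepsilon$. This is exponential in the number of bits requested. Since the whole network is generated by finitely many formulas, one might hope that a lifted algorithm could do much better, or even answer queries exactly, at least when the weights are very small.

In this paper we show how much better one can do. The answer depends on the function symbols and the arity of the predicates, and shrinking the weights does not change it. We prove lower bounds, under the Exponential Time Hypothesis, and give algorithms that match them up to a constant in the exponent. In one class of vocabularies a logarithmic gap remains.

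The case of a single unary function includes the translation-invariant, finite-range binary spin models on $\mathbb Z^k$. For those that meet the weight condition and have rational Boltzmann factors, our algorithm takes time $\exp O(\log^{1-1/k}(1/\varepsilon))$ when $k\ge2$. This is less than every power of $1/\varepsilon$.

We first review the necessary background. We then define the inference problem and prove the lower bounds. Next we give the algorithms, and finally we compare our results with earlier work.

## 2 Background

### 2.1 Infinite MLNs

We take an MLN $\mathbf L$ to be a finite set of untyped clauses with real weights. Throughout, $e^w$ is rational for every weight $w$. Variables range over the ground terms, and there is at least one constant, $\mathtt 0$, and at least one function symbol. Each substitution yields a ground clause $C$, which multiplies the weight of a world by $e^{w_C}$ when it is true. A *Gibbs measure* is a distribution over worlds under which the conditional law of each finite set of atoms, given the rest, is proportional to the product of these multipliers over the clauses that meet the set.

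We assume that $\mathbf L$ is *locally finite*: each ground atom shares clauses with finitely many others. This holds iff, in each clause, all literals contain the same variables. Indeed, a variable missing from one literal gives the groundings of that literal infinitely many neighbors. If none is missing, a grounding of one literal determines the whole substitution. Each atom then lies in at most $\Delta$ ground clauses, where $\Delta$ is the number of literals in $\mathbf L$.

Let $|C|$ be the number of atoms in $C$, and put
$$\|\mathbf L\|=\sup_X\sum_{C\ni X}(|C|-1)\,|w_C|,$$
where $X$ ranges over the ground atoms. The uniqueness theorem (Singla & Domingos, 2007, Theorem 2) states that there is exactly one Gibbs measure $\mu$ if $\|\mathbf L\|<2$. In that case, as a finite set of ground clauses increases to the set of all of them, the distribution it defines converges to $\mu$, because every cluster point is a Gibbs measure.

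### 2.2 Hardness Assumptions and Routing

We use the Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma (Impagliazzo et al., 2001): for some $\gamma>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\gamma m})$. One result assumes instead that $\mathrm{ETIME}\ne\mathrm{NETIME}$. This implies that some language over a one-letter alphabet is in NP but not in P (Book, 1974).

We also need two classical routing results.

**(R1)** Any permutation of pebbles on the grid $[\ell]^{k-1}$ can be carried out in at most $2k\ell$ rounds, each of which swaps pebbles along a matching (Alon et al., 1994).

**(R2)** The $d$-dimensional butterfly has vertex set $\{0,\dots,d\}\times\{0,1\}^d$, with $(i-1,u)$ adjacent to $(i,v)$ when $u$ and $v$ agree outside position $i$. Any permutation of level $0$ can be realized by walks that together traverse each edge at most twice. This is the rearrangeability of the Beneš network, folded at its middle level (Leighton, 1992).

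## 3 Lower Bounds

### 3.1 Definitions

**Definition 1.** *Let $\|\mathbf L\|<2$. The* inference problem *for $\mathbf L$ takes a ground atom $Q$, a finite consistent set $\mathbf e$ of ground literals, and an integer $n$ in unary. It asks for a rational within $2^{-n}$ of $\mu(Q\mid\mathbf e)$. The length of the input is denoted by $N$.*

The MLN is fixed, so implied constants may depend on it. A *vocabulary* consists of a finite set of constant and function symbols and a bound $k\ge1$ on the arity of predicates. It does not limit the number of predicates. Every vocabulary falls in one of four classes. The table summarizes our results, omitting factors $N^{O(1)}$.

| Class | Functions | Arity | Time achieved | Time excluded by ETH | Exact comparison |
|---|---|---|---|---|---|
| I | all unary | $k=1$ | $n^{O(1)}$ | | decidable |
| II | one, unary | $k\ge2$ | $2^{O(n^{1-1/k})}$ | $2^{o(n^{1-1/k})}$ | undecidable |
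| III | several, all unary | $k\ge2$ | $2^{O(n)}$ | $2^{o(n/\log n)}$ | undecidable |
| IV | some of arity $\ge2$ | any | $2^{O(n)}$ | $2^{o(n)}$ | undecidable |

Let $\sigma_X=1$ if the atom $X$ is true and $\sigma_X=-1$ otherwise. Let $\langle\cdot\rangle$ denote the average over uniformly random truth values.

**Definition 2.** *A* factor *is a function $\psi=1+\theta\,p(\sigma_{X_1},\dots,\sigma_{X_b})$, where $p$ is an integer polynomial and $X_1,\dots,X_b$ are atoms that all contain the same variables. The parameter $\theta$ is a power of $1/2$.*

**Lemma 1.** *Fix finitely many factors and $\delta>0$. For all small enough $\theta$, there is a locally finite MLN whose Gibbs measures are those defined by the groundings of the factors, with $\|\mathbf L\|<\delta$ and all weights in $(-\delta,\delta)$.*

*Proof.* For small $\theta$ the factors are positive. For each factor $\psi$ and each assignment $\mathbf x$ to its atoms, include the clause that only $\mathbf x$ falsifies, with weight $-\ln\psi(\mathbf x)$. These clauses together contribute a constant multiple of $\psi$. The clauses do not depend on $\theta$, and their weights tend to zero with $\theta$. $\square$

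For the rest of this section, fix any rational $\delta\in(0,2)$.

### 3.2 Unary Functions

Weak interactions cannot make a world satisfy a set of constraints. They can, however, make the low-order bits of a probability count the solutions. We design factors whose expanded product has only two kinds of surviving terms: the constant term, and one term for each solution. The number of bits needed is then proportional to the volume that the constraints occupy in the ground network.

**Theorem 1.** *Assume ETH. Every vocabulary of class II has an MLN with $\|\mathbf L\|<\delta$ whose inference problem cannot be solved in time $2^{o(n^{1-1/k})}N^{O(1)}$. Every vocabulary of class III has such an MLN for time $2^{o(n/\log n)}N^{O(1)}$.*

*Proof.* We first define *sites* and their *ports*.

- In class II, with function $\mathtt s$, a site is a $k$-tuple $x$ of terms. Its ports are $(i,x)$ and $(i,x^{i})$ for $1\le i\le k$, where $x^i$ is $x$ with $\mathtt s$ applied to coordinate $i$.
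- In class III, with functions $\mathtt f$ and $\mathtt g$, a site is a pair $(x,y)$. Its ports are $(\mathtt f x,y)$, $(\mathtt g x,y)$, $(x,\mathtt f y)$ and $(x,\mathtt g y)$.

Each port belongs to at most two sites. We regard a shared port as an edge between them.

Give each port $e$ one atom for each label $a\in\{0,1\}^6$, with sign $\sigma_{e,a}$. The label, and the index $i$ in class II, are part of the predicate name. Give each site $v$ an output atom, with sign $\sigma_v$. Also give it enough *program atoms* to encode a triple $(J,R,o)$, where $J$ is a subset of its ports, $R$ is a set of labelings of $J$, and $o\in\{0,1\}$. The factor at $v$ is
$$\psi_v=1+\theta\,\sigma_v^{\,o}\sum_{a\in R}\ \prod_{e\in J}\sigma_{e,a_e},$$
and it is $1$ if the program atoms encode no triple. This is one fixed factor in the sense of Definition 2, after clearing a constant denominator into $\theta$. Let $\mathbf L$ be the MLN given by Lemma 1.

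Let $\varphi$ be a 3-CNF formula. After the usual linear-size transformation, each variable occurs between one and three times. Let $m$ be the total number of variables and clauses. The incidence graph of $\varphi$ is bipartite with maximum degree three, so it is a union of three matchings. We place its vertices at distinct sites of a finite connected graph $H$.

In class II, let $H$ be the box $[\ell]^{k-1}\times\{0,\dots,2k\ell\}$, where $\ell=\lceil m^{1/(k-1)}\rceil$. Put the variables on the bottom face and the clauses on the top face. Route each matching by (R1), using one layer per round. Here $|H|=\Theta(m^{k/(k-1)})$.

In class III, let $d=\lceil\log_2m\rceil$. Let $H$ consist of the sites $(u\mathtt0,v\mathtt0)$, where $u,v$ are words over $\{\mathtt f,\mathtt g\}$ with $|u|+|v|=d$. For $\alpha,\beta\in\{\mathtt f,\mathtt g\}$, the sites $(\alpha x,y)$ and $(x,\beta y)$ share the port $(\alpha x,\beta y)$. Hence $H$ is a butterfly, with level $|v|$. Put the variables and clauses on level $0$ and route each matching by (R2). Here $|H|=\Theta(m\log m)$.

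In both cases the incidence edges become walks that together traverse each edge of $H$ at most six times. Assign each traversal its own bit of that edge's label. For $v\in H$, let $J_v$ be the set of edges of $H$ at $v$. Let $R_v$ be the set of labelings of $J_v$ in which:

1. unassigned bits are zero;
2. consecutive traversals of a walk carry equal bits;
3. if $v$ holds a variable, the walks starting at $v$ carry equal bits;
4. if $v$ holds a clause, the bits of the walks ending at $v$ satisfy it.

The labelings of $H$ that obey every $R_v$ correspond one-to-one to the satisfying assignments of $\varphi$. Let $\#\varphi$ be their number.

Let $Q$ be the output atom of some $v_0\in H$. The evidence $\mathbf e$ sets the program of each $v\in H$ to $(J_v,R_v,o_v)$, with $o_v=1$ only at $v_0$. Given $\mathbf e$, the factors of $H$ depend only on $Q$ and the atoms of the edges of $H$, and no other factor mentions these atoms. Their conditional law is therefore proportional to $\Psi=\prod_{v\in H}\psi_v$.

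A term in the expansion of $\Psi$ chooses a set $U$ of sites and an element of $R_v$ for each $v\in U$. Averaging over the edge atoms annihilates the term unless each edge has either no end in $U$, or both ends in $U$ with equal labels. Since $H$ is connected, $U$ is empty or all of $H$. The average is thus $1+\theta^{|H|}\,\#\varphi\;\sigma_Q$, and
$$\mu(Q\mid\mathbf e)=\tfrac12\bigl(1+\theta^{|H|}\,\#\varphi\bigr).$$
So $n=\Theta(|H|)$ bits determine $\#\varphi$, and $N=m^{O(1)}$. In class II we have $n^{1-1/k}=\Theta(m)$, and in class III we have $n/\log n=\Theta(m)$. Either running time in the statement would decide satisfiability in time $2^{o(m)}$. $\square$

### 3.3 Functions of Several Arguments

A function $\mathtt h$ of arity at least two provides pairs $[x,y]=\mathtt h(x,y,\mathtt0,\dots,\mathtt0)$, and hence tuples. Tuples tagged with distinct ground terms simulate any finite set of function symbols, and a unary predicate of a tuple simulates a predicate of any arity. In class IV we may therefore use whatever symbols we like.

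This removes the cost of routing. The query atom can now hold large lookup tables, and a short path in the ground network can consult them.

**Theorem 2.** *Assume ETH. Every vocabulary of class IV has an MLN with $\|\mathbf L\|<\delta$ whose inference problem cannot be solved in time $2^{o(n)}N^{O(1)}$, even with no evidence.*

*Proof.* Consider the following rules, where $\beta\in\{0,1\}$ and $\beta{\cdot}a$ is the stack $a$ with the bit $\beta$ pushed on it:
$$\begin{aligned}
\mathtt S(\mathtt{guess}(t),l,a,b,j)&\to \mathtt S(t,l,a,\beta{\cdot}b,\mathtt G_\beta(j)),\\
\mathtt S(\mathtt{skip}(t),l,\beta{\cdot}a,b,j)&\to \mathtt S(t,l,a,\beta{\cdot}b,\mathtt K_\beta(j)),\\
\mathtt S(\mathtt{test}(t_0,t_1),l,\beta{\cdot}a,b,j)&\to \mathtt S(t_\beta,l,a,\beta{\cdot}b,\mathtt T_\beta(t_{1-\beta},j)),\\
\mathtt S(\mathtt{yes},\mathtt{cons}(t,l),a,b,j)&\to \mathtt S(t,l,b,a,\mathtt N(j)).
\end{aligned}$$
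The two sides of each rule contain the same variables. For each left side $X$, take the factor $1+\theta\sigma_X\sum_Y\sigma_Y$, where $Y$ ranges over its one or two right sides. For the *accepting* atom $X=\mathtt S(\mathtt{yes},\mathtt{nil},a,b,j)$, take the factor $1+\theta\sigma_X$. Let $\mathbf L$ be given by Lemma 1.

Suppose that inference takes time $2^{o(n)}N^\kappa$, with $\kappa\ge1$, and fix an integer $c>3\kappa/\gamma$. Let $\varphi$ be a 3-CNF formula with $m$ clauses and $v\le3m$ variables. Split the clauses into $c$ groups of size at most $\lceil m/c\rceil$.

For group $i$, build a decision tree $t_i$ of depth $v$. It reads the variables in decreasing order if $i$ is odd and in increasing order if $i$ is even. It uses $\mathtt{test}$ for variables that occur in the group and $\mathtt{skip}$ for the others. A leaf is $\mathtt{yes}$ if the group is satisfied and $\mathtt{no}$ otherwise. With $l$ the list $t_1,\dots,t_c$, put
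$$Q=\mathtt S(\mathtt{guess}^v(\mathtt{yes}),l,\mathtt{nil},\mathtt{nil},\mathtt{nil}).$$
This atom has length $O(m2^{3m/c})$. Starting from $Q$, the rules guess an assignment and pass it between the two stacks, checking one group on each pass. So $\#\varphi$ accepting atoms are reached, each after $(c+1)(v+1)-1$ steps.

The last argument records which rule was used. Hence each ground atom has at most one predecessor, and $Q$ has none. The component of $Q$ in the ground network is therefore the finite tree of atoms reachable from it. No atom matches two left sides, and no accepting atom matches any. So on this tree the factors, divided by two, are the conditional probabilities of a Bayesian network directed from the leaves to $Q$.

In this network, the mean of $\sigma_X$ is $\theta$ at an accepting leaf and $0$ at any other leaf. At an internal node it is $\theta$ times the sum of the children's means. Consequently
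$$\mu(Q)=\tfrac12\bigl(1+\theta^{(c+1)(v+1)}\,\#\varphi\bigr).$$
Thus $n=O(m)$ bits decide satisfiability, in total time $2^{3\kappa m/c+o(m)}$. This contradicts ETH. $\square$

### 3.4 Exact Queries and Single Probabilities

The preceding reductions put a hard instance in the input. An infinite network can also generate instances of every size by itself, and record all their answers in the digits of one number.

**Theorem 3.** *Fix a vocabulary of class II, III or IV.*

1. *Given an MLN with $\|\mathbf L\|<\delta$ and a ground atom $Q$, it is undecidable whether $\mu(Q)>1/2$.*
2. *If $\mathrm{ETIME}\neq\mathrm{NETIME}$, there are a fixed MLN with $\|\mathbf L\|<\delta$ and a fixed atom $Q$ such that $\mu(Q)$ cannot be approximated within $2^{-n}$ in time $n^{O(1)}$.*

*Proof.* In all three classes, binary predicates and a successor function are available, directly or by simulation. The numerals give us the quadrant $\mathbb N^2$.

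Consider Wang tiles with a special *blank* color. A *patch* is a finite non-empty placement of tiles in $\mathbb N^2$ such that every non-blank side meets a side of the same color, west sides are blank exactly in column $0$, and south sides are blank exactly in row $0$. A patch is closed under steps to the west and south, so it contains the origin.

Take a one-tape Turing machine with at most two choices per step. Let $c_\ell\le2^\ell$ be the number of its accepting runs from the empty tape that consist of $\ell$ configurations. One can compute a tile set whose patches are all squares, with exactly $c_\ell$ of side $\ell$. To do so, pass along each row a bit saying whether its north sides are blank, which forces a rectangle. Add a diagonal signal from corner to corner, which forces a square. Then use the standard tiles that make the rows successive configurations, initial at the bottom and accepting at the top.

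Introduce an atom for each edge between cells and each non-blank color, and one more atom $Q$. Give each cell the factor
$$1+\theta\sum_\tau\ \prod_{e}\sigma_{e,\tau(e)},$$
where $\tau$ ranges over the tiles allowed in that cell and $e$ over the non-blank sides of $\tau$. At the origin, multiply the sum by $\sigma_Q$. Four factors suffice, for the cells $(\mathtt0,\mathtt0)$, $(\mathtt sx,\mathtt0)$, $(\mathtt0,\mathtt sy)$ and $(\mathtt sx,\mathtt sy)$. Groundings at terms other than numerals lie in other components. Apply Lemma 1, with $\theta\le1/16$.

Expand the product of the factors in a large square and average over the edge atoms. The surviving terms are the constant $1$ and one term for each patch, and each of the latter contains $\sigma_Q$. Letting the square grow gives
$$2\mu(Q)-1=\sum_{\ell\ge1}c_\ell\,\theta^{\ell^2}.$$
This is positive iff the machine has an accepting run, which proves the first claim.

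For the second, note that $\sum_{j>\ell}c_j\theta^{j^2-\ell^2}\le\sum_{j>\ell}(2\theta)^j<1/4$. So $c_1,\dots,c_\ell$ can be recovered by successive rounding from $O(\ell^2)$ bits of $\mu(Q)$. Let $U$ be a one-letter language in NP but not in P. Use a machine that guesses $m$, guesses a witness for $1^m\in U$, and verifies it. Clock the machine so that all runs that guess $m$ have the same length $t(m)$, where $t$ is strictly increasing, polynomially bounded and computable in time $m^{O(1)}$. Then $1^m\in U$ iff $c_{t(m)}>0$. A polynomial-time approximation of $\mu(Q)$ would put $U$ in P. $\square$

## 4 Matching Algorithms

Fix $\mathbf L$ with $\|\mathbf L\|<2$. We first reduce inference to computing $O(n)$ coefficients of a power series, and then compute them in each class. We discard tautologies and clauses of weight zero, and merge repeated literals. Let $r\ge1$ bound the depth of the terms in $\mathbf L$.

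### 4.1 Truncation

**Definition 3.** *A* system *$S$ is a finite set of atoms with a family of clauses over them, obtained from a finite set of ground clauses of $\mathbf L$ by deleting literals. Clauses keep their weights, and an empty clause is false. With $c_C=e^{-w_C}-1$, put*
$$Z_S(z)=\Bigl\langle\,\prod_{C\in S}\bigl(1+z\,c_C\,\mathbf 1[C\text{ is false}]\bigr)\Bigr\rangle .$$

*Pinning* an atom to a value removes the atom, the clauses that become true, and the literals that become false. The result is again a system. Define
$$R_{S,X}=\frac{Z_{S|X=1}}{Z_{S|X=0}},\qquad P_{S,X}=\frac{R_{S,X}}{1+R_{S,X}}.$$
Then $P_{S,X}(1)$ is the probability of $X$ in the finite network $S$.

The next lemma uses the telescoping recursion of Weitz (2006). It follows the known method of extending a real contraction to a complex neighborhood (Peters & Regts, 2019; Shao & Sun, 2021).

**Lemma 2.** *There is $\rho>0$ such that $Z_S(z)\ne0$ and $|P_{S,X}(z)|\le1$ for all systems $S$, all atoms $X$ of $S$, and all complex $z$ within $\rho$ of $[0,1]$.*

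*Proof.* For $q\in[0,1]$, let $q(\xi)=qe^\xi/(1-q+qe^\xi)$. Let $w$ be a weight of $\mathbf L$ and $c=e^{-w}-1$. For $j$ less than the maximum clause length and $q_1,\dots,q_j\in[0,1]$, let
$$G(z,\xi_1,\dots,\xi_j)=\log\Bigl(1+zc\prod_iq_i(\xi_i)\Bigr).$$
At $z=t\in[0,1]$ and $\xi=0$, the argument of the logarithm lies between $1$ and $e^{-w}$. At such a point, with $c'=tc\prod_{i'\ne i}q_{i'}$,
$$\frac{\partial G}{\partial\xi_i}=\frac{c'q_i(1-q_i)}{1+c'q_i}=q_i\bigl(\ln(1+c')\bigr)-q_i(0).$$
This has absolute value at most $|w|/4$, since $|\ln(1+c')|\le|w|$ and $q_i(\cdot)$ has slope at most $1/4$. By compactness there are $\eta\in(0,1)$ and $K\ge1$ such that $G$ is analytic, $|\partial_{\xi_i}G|\le|w|/3$ and $|\partial_zG|\le K$ whenever $|z-t|\le\eta$ and all $|\xi_i|\le\eta$. Put $\rho=\eta/(3K\Delta)$.

Fix $z$ and $t\in[0,1]$ with $|z-t|\le\rho$. We show by induction on the number of atoms that $Z_S(z)\neq0$ and
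$$R_{S,X}(z)=R_{S,X}(t)\,e^{\xi}\quad\text{for some }|\xi|\le\eta. \tag{1}$$
With no atoms, $Z_S(z)$ is a product of non-zero numbers $1+zc_C$.

Otherwise, let $C_1,\dots,C_d$ be the clauses containing $X$. Let $S_i$ be the system in which $X$ is replaced by $1$ in $C_1,\dots,C_i$ and by $0$ in the rest. Then $R_{S,X}=\prod_iZ_{S_i}/Z_{S_{i-1}}$.

One of $S_{i-1}$ and $S_i$ is obtained from the other by adding the clause $C_i$ with its $X$-literal deleted. In the system without this clause, pin the literals of the clause to false one at a time. This expresses the ratio as $(1+zc_{C_i}\pi_1\cdots\pi_j)^{\pm1}$, where $j=|C_i|-1$ and each $\pi$ is $P_{T,Y}$ or $1-P_{T,Y}$ for a system $T$ with fewer atoms than $S$. By induction, each $\pi(z)$ equals $q(\xi)$ for $q=\pi(t)$ and some $|\xi|\le\eta$. Between $t$ and $z$, therefore, the logarithm of $R_{S,X}$ changes by at most
$$\sum_{i=1}^d\Bigl(K\rho+(|C_i|-1)\frac{|w_{C_i}|}{3}\,\eta\Bigr)\le\frac\eta3+\frac{2\eta}3 .$$
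This proves (1). It follows that $R_{S,X}(z)$ has positive real part. Hence $Z_S=\frac12Z_{S|X=0}(1+R_{S,X})$ is non-zero at $z$, and $|P_{S,X}(z)|\le1$. $\square$

We may assume that $\mathbf e$ does not mention $Q$. Let $B_M$ be the set of ground clauses reachable from $Q$ by a chain of at most $M$ clauses, with consecutive clauses sharing an atom.

**Lemma 3.** *There is $M=O(n)$ with the following property. Let $S$ be any finite set of ground clauses containing $B_M$, with $\mathbf e$ pinned. Then $\mu(Q\mid\mathbf e)$ can be approximated within $2^{-n}$ in polynomial time from $P_{S,Q}\bmod z^{M+1}$.*

*Proof.* For a set $A$ of clauses of $S$, let $\widehat P_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}P_{B,Q}$. Then $P_{S,Q}=\sum_A\widehat P_A$.

Call $A$ *connected* if each of its clauses is joined to $Q$ by a chain within $A$. A clause that is not so joined affects no $P_{B,Q}$ with $B\subseteq A$. Hence $\widehat P_A=0$ unless $A$ is connected. If each clause is given its own copy of the variable $z$, then $\widehat P_A$ vanishes when any one copy is zero. Hence $z^{|A|}$ divides $\widehat P_A$, and
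$$P_{S,Q}\equiv\sum_{A\text{ connected},\ |A|\le M}\widehat P_A\pmod{z^{M+1}}. \tag{2}$$
In particular, the truncated series is the same for all $S\supseteq B_M$.

By Lemma 2.2.3 of Barvinok (2016), there are $\beta>1$ and a real polynomial $\phi$ with $\phi(0)=0$ and $\phi(1)=1$ that maps the disc $|u|\le\beta$ into the open $\rho$-neighborhood of $[0,1]$. A small perturbation makes its coefficients rational while keeping these properties.

By Lemma 2 and Cauchy's estimate, the $j$th Taylor coefficient of $P_{S,Q}\circ\phi$ has absolute value at most $\beta^{-j}$. So the sum of the coefficients up to degree $M$ is within $\beta^{-M}/(\beta-1)$ of $P_{S,Q}(1)$. This sum is computable from the truncated series, and does not depend on $S$. Finally, $P_{S,Q}(1)\to\mu(Q\mid\mathbf e)$ as $S$ grows. $\square$

This already gives the standard bound, which matches Theorem 2.

**Theorem 4.** *In every class, the inference problem for an MLN with $\|\mathbf L\|<2$ can be solved in time $2^{O(n)}N^{O(1)}$.*

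*Proof.* The ground network has bounded degree, so the sum in (2) has $2^{O(M)}$ terms. Each involves $O(M)$ atoms, of length at most $2^{O(M)}N$, and can be evaluated by enumeration. $\square$

### 4.2 One Unary Function

The coefficient of $z^j$ in $Z_S$ is a sum over sets of $j$ clauses. In $k$ dimensions, any one such set can be cut along walls that contain few of its members. The difficulty is that the right walls depend on the set, and each set must be counted exactly once.

We choose the walls by a binary search, whose outcome can be tracked with logarithmically many formal variables. We also halve the scale at each step, so that the costs of the successive cuts form a convergent series.

**Theorem 5.** *In class II, the inference problem for an MLN with $\|\mathbf L\|<2$ can be solved in time $2^{O(n^{1-1/k})}N^{O(1)}$.*

*Proof.* For a ground atom $X$, let $D(X)$ be the set of depths of its arguments. For a clause $C$ of a system, let $D(C)$ be the union of $D(X)$ over the atoms of the ground clause from which $C$ came. Since all literals of a clause contain the same variables, we have:

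$(*)$ If $X$ and $X'$ lie in one ground clause, each element of $D(X)$ is within $r$ of an element of $D(X')\cup\{0\}$.

Say that a system has *scale* $\ell$ if all its sets $D(C)$ lie in one union of $k+1$ intervals of $\ell$ integers each. Such a system has $O(\ell^k)$ clauses, and any given integer belongs to $D(C)$ for $O(\ell^{k-1})$ of them. By $(*)$, $B_M$ has scale $O(M)$, which we round up to a power of two.

We solve a slightly more general problem. Each clause carries a monomial $u_C$, equal to $c_Cz$ times a monomial in auxiliary variables. The goal is to compute
$$Z=\sum_{A\subseteq S,\ |A|\le M}\ \Pr[\text{all clauses of }A\text{ are false}]\prod_{C\in A}u_C, \tag{3}$$
where the probability is uniform. With no auxiliary variables this is $Z_S\bmod z^{M+1}$. Solving it for both values of $Q$ supplies the input to Lemma 3. All arithmetic is modulo $z^{M+1}$.

*Base case.* Suppose that $\ell\le2M^{1/k}$. Give $X$ the height $\max(D(X)\cup\{0\})$. There are $O(\ell^{k-1})$ relevant atoms of each height, and by $(*)$ the heights within a clause differ by at most $r$. Summing out the atoms in order of height takes $2^{O(M^{1-1/k})}$ operations on polynomials.

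*Walls.* Otherwise, let $p=\ell/2$. Let $\mathrm{Res}(C)$ be the set of residues modulo $p$ of the integers within $r$ of $D(C)$. Its size is at most a constant $b$. For $0\le a<p$, define the wall
$$W_a=\{C\in S: a\in\mathrm{Res}(C)\}.$$
Only $O(1)$ integers in the $k+1$ intervals lie within $r$ of an integer congruent to $a$. So $|W_a|\le K\ell^{k-1}$, for a constant $K\ge2b$.

We claim that each connected component of $S\setminus W_a$ has scale $p$. Divide the integers into blocks $[a+ip,\,a+(i+1)p)$, and let $I(X)$ be the set of blocks that meet $D(X)\cup\{0\}$. If $C\notin W_a$, every integer within $r$ of an element of $D(C)$ lies in the same block as that element. By $(*)$, $I(X)$ is then the same for all atoms of the ground clause from which $C$ came. It is therefore constant on a component, and it has at most $k+1$ members. This proves the claim.

*Choosing a wall.* For a set $A$ in (3) and a set $J$ of residues, put
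$$\omega_A(J)=\sum_{C\in A}|\mathrm{Res}(C)\cap J|.$$
Start with $J=[0,p)$, and repeatedly replace $J$ by the half with the smaller value of $\omega_A$, taking the left half in a tie. This ends at a single residue $a(A)$. The initial value is at most $bM$, and each step at least halves it. Hence
$$|A\cap W_{a(A)}|\le s,\qquad\text{where } s=bM/p. \tag{4}$$

*Recursion.* For each $a$, we compute the part of (3) with $a(A)=a$. Consider the $\log_2p$ dyadic intervals that a search ending at $a$ would split. Introduce a new variable $y_J$ for each half $J$ of each of them, and multiply $u_C$ by $\prod_Jy_J^{|\mathrm{Res}(C)\cap J|}$. The exponent of $y_J$ in the term of $A$ is now $\omega_A(J)$. These exponents determine whether $a(A)=a$.

Enumerate the sets $B\subseteq W_a$ with $|B|\le s$ whose clauses can all be false together. The terms with $A\cap W_a=B$ sum to
$$\Pr[\text{all clauses of }B\text{ are false}]\ \prod_{C\in B}u_C\ \cdot Z',$$
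where $Z'$ is (3) for the system $S\setminus W_a$ with the atoms of $B$ pinned to their falsifying values. Now $Z'$ is a product over components of scale $p$, and we compute each of its factors recursively.

Sum over $B$, keep the monomials whose exponents indicate $a(A)=a$, and set the new variables to $1$. By (4), no set with $a(A)=a$ has been missed. Summing over $a$ gives $Z$.

*Cost.* Write $\ell=\lambda M^{1/k}$, so that $\lambda>2$ and $s=2bM^{1-1/k}/\lambda$. We use the bound $\sum_{j\le s}\binom Vj\le(eV/s)^s$, valid for $0<s\le V$, with $V=K\ell^{k-1}$. The logarithm of the number of sets $B$ is at most
$$s\ln\frac{eK\lambda^k}{2b}=O\Bigl(M^{1-1/k}\,\frac{\ln\lambda}{\lambda}\Bigr).$$
The values of $\lambda$ at successive levels differ by a factor of two, so these bounds sum to $O(M^{1-1/k})$.

The choices of $a$ and of a component contribute a factor $M^{O(1)}$ at each of the $O(\log M)$ levels. At most $O(\log^2M)$ variables are present at once, each with degree at most $bM$. So each polynomial has $2^{O(\log^3M)}$ monomials, and its coefficients have $M^{O(1)}$ bits. Since $k\ge2$, the total time is $2^{O(M^{1-1/k})}$, plus the polynomial time needed to construct $B_M$ and pin the evidence. $\square$

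A translation-invariant, finite-range binary model on $\mathbb Z^k$ can be written in class II. One uses a predicate for each orthant, and ground numerals in the coordinates where an interaction crosses between orthants. Theorem 5 therefore applies to these models whenever their clause weights meet our assumptions.

### 4.3 Unary Vocabularies

In class I the ground network is a thickened forest, and almost all of its subtrees are alike. Here lifting gives an exponential saving.

**Theorem 6.** *In class I, the inference problem for an MLN with $\|\mathbf L\|<2$ can be solved in polynomial time. Moreover, $\mu(Q\mid\mathbf e)$ is algebraic, and its comparison with a given rational is decidable, even when $\mathbf L$ is part of the input.*

*Proof.* Each clause of $\mathbf L$ is either ground or has a single variable, which occurs in every literal. Call the terms $u(t)$, for words $u$ of function symbols, the *subtree* of the term $t$. Call the atoms with argument $u(t)$, $|u|<r$, the *window* of $t$. Clauses instantiated at proper subterms of $t$ meet its subtree only in its window.

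Let $S$ consist of the variable-free clauses and all instances at terms of depth at most $h$. Some $h=O(N+M)$ ensures that $S\supseteq B_M$. Pin $\mathbf e$ and $Q$. Also pin the constantly many atoms of the variable-free clauses, averaging over their values at the end.

For each term $t$ and each assignment to its window, tabulate the conditional average, modulo $z^{M+1}$, of the product in Definition 3 over the instances in the subtree of $t$. The table of $t$ is obtained from those of its children by constantly many operations on polynomials. If the subtree contains no pinned atom, the table depends only on the depth of $t$. So only $O(N+h)$ tables are needed. Their coefficients have magnitude $2^{O(hM)}$ and a common denominator of size $2^{O(M)}$. With Lemma 3, this proves the first claim.

For the second, consider the network formed by all instances in one subtree. It satisfies the weight condition, so it has a unique Gibbs measure $\nu$. Let $\pi$ be the law of its window. Taking independent copies of $\nu$ at the children, and reweighting by the instances at the root, gives a Gibbs measure of the same network. Hence $\pi=\Phi(\pi)$, for an explicit rational map $\Phi$ of the probability simplex with rational coefficients.

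Conversely, suppose that $\pi'=\Phi(\pi')$. Then $\pi'=\Phi^j(\pi')$ is the window law of a distribution that has the prescribed conditional probabilities on the first $j$ levels. Any cluster point as $j\to\infty$ is a Gibbs measure, so $\pi'=\pi$.

Thus $\pi$ is the only solution of an explicit system of polynomial equations and inequalities over $\mathbb Q$. Finally, $\mu$ is obtained by reweighting finitely many independent copies of $\nu$, together with finitely many further atoms, by finitely many clauses. So $\mu(Q\mid\mathbf e)$ is an explicit rational function of $\pi$. The claim follows from Tarski's quantifier elimination for the reals. $\square$

## 5 Related Work

Jaeger (1998) showed that queries to recursive relational Bayesian networks over infinite domains are undecidable in general. Theorems 3 and 6 locate the corresponding boundary for Markov logic inside the uniqueness regime, where every clause is soft and its weight may be arbitrarily small.

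Lower bounds for lifted inference in finite, function-free domains were given by Jaeger (2015), assuming $\mathrm{ETIME}\ne\mathrm{NETIME}$, and by Beame et al. (2015). Our use of one-letter languages comes from that line of work. There the growing parameter is the domain size, and the ground networks have unbounded degree. Here the network is fixed, has bounded degree, and mixes rapidly.

Correlation decay (Weitz, 2006; Gamarnik & Katz, 2009) and Taylor interpolation (Barvinok, 2016; Patel & Regts, 2017) give running times polynomial in $1/\varepsilon$ for many weakly interacting models. Barvinok (2024) treats general multi-spin interactions. Section 4.1 adapts these methods, and we claim no new technique there. For the entropy of stationary fields on $\mathbb Z^k$ with strong spatial mixing, Marcus and Pavlov (2013) obtain time polynomial in $1/\varepsilon$ when $k=2$, and quasi-polynomial for larger $k$. Several of these results allow stronger interactions than ours. Within our regime, Theorem 5 improves the dependence on $\varepsilon$ to subpolynomial, and Theorem 1 shows that the new dependence is optimal under ETH.

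The closest precedents for Theorem 5 are the subexponential algorithms of Zbarsky (2019), for counting self-avoiding walks on lattices, and Nederlof (2020), for counting small patterns in planar graphs. The idea of cutting each counted object along its own sparse separator, while correcting for overcounting, appears in both. Their bounds have logarithmic factors in the exponent. The binary search and the halving of scales are what avoid such factors here.

The exponent $1-1/k$ is familiar from exact algorithms for geometric problems, where the lower bounds also embed constraints in grids (Marx & Sidiropoulos, 2014; de Berg et al., 2020). We combine such embeddings with the classical high-temperature expansion, which turns the volume of an instance into a number of bits.

## 6 Conclusion

We have determined how far the uniqueness theorem for infinite MLNs can be made effective, for untyped MLNs whose weights are logarithms of rationals. Exact inference is possible for unary vocabularies and for no others, however small the weights. Under ETH, $n$ bits cost $2^{\Theta(n^{1-1/k})}$ with one unary function and predicates of arity $k\ge2$, and $2^{\Theta(n)}$ with a function of several arguments.

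Three questions remain. In class III the exponent is known only to within a factor of $\log n$. The bounds of Theorem 1 use evidence, and for a single fixed probability we have shown only a conditional superpolynomial bound. Finally, typed vocabularies, which can mix the four classes, have yet to be classified.
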